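\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pind}{P^{\mathrm{ind}}}
\newcommand{\Pad}{P^{\mathrm{ad}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathrm{Var}}

\title{On the Precision of Bentkus Bounds: Optimal Up to a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bentkus bounds control the tail of an independent sum, or of a martingale, whose increments are dominated by fixed distributions (envelopes) in the sense of positive part moments of order $\alpha\ge1$. We determine how far these bounds can be improved. For arbitrary envelopes with these moments finite, any number of summands, and any threshold, if the bound equals $B$, then some admissible independent sum has tail probability at least $c_\alpha B^2$, where $c_1=1/64$. The exponent $2$ cannot be lowered: for suitable two-point envelopes with unequal ranges, every admissible martingale has tail probability $O(B^2)$. For $n\ge2$ identically distributed envelopes, the optimal exponent is $2-1/n$, with constants depending on $n$ and $\alpha$.
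\end{abstract}

\section{Introduction}\label{sec:intro}

The method of Bentkus and Pinelis replaces the exponential function in the Cram\'er--Chernoff argument by a power of the positive part; see \citet{pinelis1998} and \citet{bentkus2004,bentkus2008}. It restores the factor that \citet{talagrand1995} found missing from the inequalities of \citet{hoeffding1963}. \citet{kuchibhotla2024} develops the method for martingales and for functions of independent variables, with the near optimality of the resulting bounds as a main motivation.

We ask how close to optimal these bounds are when the increments may have different ranges or irregular tails. Fix $\alpha\ge1$, and write $U\preceq_\alpha V$ if $\E[(U-t)_+^\alpha]\le\E[(V-t)_+^\alpha]$ for all $t\in\R$. An \emph{envelope} is a real random variable $\xi$ with $\E[\xi_+^\alpha]<\infty$. Given independent envelopes $\xi_1,\dots,\xi_n$ with sum $S$, the Bentkus bound is
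\[
B_\alpha(x):=\inf_{\lambda\ge0}\E\left[\left(1+\frac{\lambda}{\alpha}(S-x)\right)_+^\alpha\right]
=\inf_{t<x}\frac{\E[(S-t)_+^\alpha]}{(x-t)^\alpha}\in[0,1].
\]
Let $\Pind_\alpha(x)$ be the supremum of $\PP(\sum_{i=1}^nX_i\ge x)$ over independent $X_i\preceq_\alpha\xi_i$. Let $\Pad_\alpha(x)$ be the supremum over adapted sequences $(X_i,\mathcal F_i)$ for which $X_i\preceq_\alpha\xi_i$ holds conditionally on $\mathcal F_{i-1}$. These are the best tail bounds that the assumptions permit. Replacing $X_n,\dots,X_1$ by their envelopes one at a time gives the standard inequality
\begin{equation}\label{eq:upper}
\Pind_\alpha(x)\le\Pad_\alpha(x)\le B_\alpha(x).
\end{equation}

Three cases of~\eqref{eq:upper} are in common use. In each, the increments have mean zero, and for martingales the conditions are imposed given the past.
\begin{enumerate}
\item \emph{Bounded increments.} If $a_i\le X_i\le b_i$, then $X_i\preceq_1\xi_i$, where $\xi_i\in\{a_i,b_i\}$ has mean zero.
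\item \emph{Upper bounds and variances.} If $X_i\le b_i$ with $b_i>0$, and $\Var(X_i)\le\sigma_i^2$, then $X_i\preceq_2\xi_i$, where $\xi_i\in\{-\sigma_i^2/b_i,b_i\}$ has mean zero \citep[Lemma 4.4]{bentkus2004}.
\item \emph{Stochastically bounded increments.} Let $T_i$ and $W_i$ be integrable, with $T_i$ stochastically smaller than $W_i$ and $\E[T_i]\le0\le\E[W_i]$. If $X_i\preceq_1W_i$ and $-X_i\preceq_1-T_i$, then $X_i\preceq_1\xi_i$. Here $\xi_i$ has mean zero, and its quantile function is that of $T_i$ below some level and that of $W_i$ above it. See Lemma 4.1 and Theorem 4.2 of \citet{kuchibhotla2024}, which build on work of Bentkus and of \citet{marchina2018}.
\end{enumerate}

The usual proof of near optimality tests the bound on $X_i=\xi_i$. If the survival function of $S$ is log-concave, then $B_\alpha(x)\le\Gamma(\alpha+1)(e/\alpha)^\alpha\,\PP(S\ge x)$ \citep{pinelis1998}. The same holds at the atoms of $S$ when the envelopes are identically distributed and take two values \citep{bentkus2004}. Bentkus points out, after his Lemma 4.1, that log-concavity can fail for unequal two-point variables. This leaves open whether some other choice of the $X_i$ comes within a constant of the bound. Optimality up to the factor $e^\alpha/\alpha$ is stated for general $a_i,b_i,\sigma_i$ in Eq.~(2) of \citet{kuchibhotla2024} and the sentence following it.

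We show that no constant factor suffices in this generality, and that the correct general statement is
\[
c_\alpha B_\alpha(x)^2\le\Pind_\alpha(x)\le\Pad_\alpha(x)\le B_\alpha(x).
\]
Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:example} shows that the square is attained in all three settings above. Section~\ref{sec:iid} finds the optimal exponent for identically distributed envelopes.

The closest earlier result we know is due to \citet{hahn1997}. For a sum of IID variables, they place the tail between constant multiples of $F^2$ and $F$, where $F$ combines a truncated exponential bound with the probability of a large summand. They also show that both ends occur. Their theorem concerns one fixed distribution, and it has no such analogue for $B_\alpha$: we shall see that $\PP(S\ge x)$ can be arbitrarily small while $B_\alpha(x)$ stays away from zero. A lower bound must therefore construct new summands. Other lower bounds use a different notion of accuracy. \citet{klass2007} estimate quantiles of symmetric sums up to constant factors, and \citet{khribch2026} identify the optimal exponential rate under a common tail envelope. We keep $n$ and the threshold $x$ fixed.

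\paragraph{On the Method of Proof.}
We take two independent copies of $(\xi_1,\dots,\xi_n)$ and exchange coordinates between them. Suppose $\PP(S\ge x)$ is much smaller than $B_\alpha(x)^2$. Exchanging one coordinate shows that most outcomes with $S$ just below $x$ lie in a single small cube. Exchanging initial segments then shows that the Bentkus bound is large because of rare values of single coordinates above this cube. This second exchange is taken from the proof of the relaxed log-concavity lemma of \citet[Lemma 1.13]{keller2019}, which we adapt to unbounded summands. Finally, we trade the rare large values for more frequent moderate ones, as in the extremal case of Markov's inequality. Reaching the cube and receiving a moderate jump each cost one factor of $B_\alpha(x)$.

\section{Bounding the Loss for Arbitrary Envelopes}\label{sec:lower}

Our main result needs no regularity of the envelopes, and its constant does not depend on $n$.

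\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$ and let $\xi_1,\dots,\xi_n$ be independent envelopes. For every $x\in\R$ there exist independent $X_i\preceq_\alpha\xi_i$ such that
\[
\PP\left(\sum_{i=1}^nX_i\ge x\right)\ge\frac{B_\alpha(x)^2}{2\cdot32^\alpha}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-lower}. The variables constructed there may have negative means. In Section~\ref{sec:proof-classical} we raise their lowest values so that they meet the classical constraints, which gives the following.

\begin{corollary}\label{cor:classical}
In each of settings 1--3, and for every $x\in\R$, there are independent mean zero variables $X_i$ satisfying the constraints of that setting such that
\[
\PP\left(\sum_{i=1}^nX_i\ge x\right)\ge
\begin{cases}
B_1(x)^2/64&\text{in settings 1 and 3},\\
B_2(x)^2/2048&\text{in setting 2}.
\end{cases}
\]
\end{corollary}

Thus no improvement of Theorem 4.2 of \citet{kuchibhotla2024} can go below $1/64$ times the square of its upper tail bound, for any envelopes or threshold, even if independence is assumed. Since sums are functions of independent variables, the same limit applies to Corollary 4.3 there, in the version whose condition is imposed on the Doob increments.

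The result can also be read in terms of confidence bounds. Following \citet{pinelis2014}, let
\[
Q_1(S;\delta):=\inf_{t\in\R}\left\{t+\frac{\E[(S-t)_+]}{\delta}\right\},
\]
the threshold that the Bentkus bound assigns to error probability $\delta$. If $x\le Q_1(S;\gamma)$, then $B_1(x)\ge\gamma$. Hence, for $0<\delta<1/64$, any threshold with $\Pind_1(x)<\delta$ must exceed $Q_1(S;8\sqrt\delta)$.

\section{Attaining the Square with Bounded Increments}\label{sec:example}

The loss allowed by Theorem~\ref{thm:lower} occurs with very few summands, and martingale dependence does not remove it.

\begin{theorem}\label{thm:example}
Let $\alpha\ge1$, $\pi\in(0,1)$ and $\varepsilon>0$. There exist three independent mean zero two-point envelopes, and an atom $x>0$ of their sum $S$, such that
\[
B_\alpha(x)\ge2^{1-\alpha}\pi-\varepsilon,\qquad
\Pad_\alpha(x)\le\pi^2+\varepsilon,\qquad
\PP(S\ge x)\le\varepsilon.
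\]
This holds for every ordering of the envelopes. Two envelopes suffice if $x$ need not be an atom.
\end{theorem}

The proof is in Section~\ref{sec:proof-example}. Taking $\varepsilon=\pi^2$ and $\pi\to0$ shows that no inequality $\Pad_\alpha\ge cB_\alpha^\gamma$ with $c>0$ and $\gamma<2$ holds for all envelopes. Every nondegenerate mean zero two-point law is the envelope in setting 1 for some range, in setting 2 for some upper bound and variance, and in setting 3 for $T_i=W_i=\xi_i$. The exponent $2$ is therefore optimal in each setting.

The example also covers maximal inequalities. For mean zero envelopes, Jensen's inequality gives $0\preceq_\alpha\xi_i$. An admissible sequence thus remains admissible when stopped on reaching $x$, and so $\Pad_\alpha(x)$ bounds $\PP(\max_{k\le n}\sum_{i\le k}X_i\ge x)$ as well.

In particular, Eq.~(2) of \citet{kuchibhotla2024} and the optimality claim drawn from it do not extend to unequal envelopes. This does not affect the validity of the upper bounds in that paper. Nor does the example apply to its Theorems 2.1 and 3.1, where the comparison laws are binomial, Poisson or Gaussian.

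The mechanism is easiest to see for $\alpha=1$, before centering. One summand reaches $x-1$ with probability $\pi$ and can go no higher. A second is nonnegative, has mean $\pi$, and has a very large range. It can supply the last unit with probability at most $\pi$, so the true tail is about $\pi^2$. Its envelope, however, carries the whole mean far beyond $x$. This contributes about $\pi$ to $\E[(S-t)_+]$ whatever the first summand does.

\section{Identically Distributed Envelopes}\label{sec:iid}

In applications of setting 3, all increments often satisfy the same tail assumption. A common envelope reduces the loss, by an amount that vanishes as $n$ grows.

\begin{theorem}\label{thm:iid}
Let $\alpha\ge1$ and $n\ge2$.
\begin{enumerate}
\item There is $c_{n,\alpha}>0$ such that, for all IID envelopes $\xi_1,\dots,\xi_n$ and all $x\in\R$,
\[
\Pind_\alpha(x)\ge c_{n,\alpha}\,B_\alpha(x)^{2-1/n}.
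\]
\item For every $\pi\in(0,1)$ and $\varepsilon>0$, there are $n$ IID mean zero three-point envelopes and $x>0$ such that
\[
B_\alpha(x)\ge2^{1-\alpha}\pi^n-\varepsilon
\quad\text{and}\quad
\Pad_\alpha(x)\le n^\alpha\pi^{2n-1}+\varepsilon.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-iid}. Part 2, with $\varepsilon=\pi^{2n}$ and $\pi\to0$, shows that the exponent in part 1 is optimal. It also shows that a lower bound uniform in $n$ needs the exponent $2$ even for identical bounded envelopes.

\section{Comments and a Conjecture on Martingale Dependence}\label{sec:comments}

The quantity $B_1$ is already the best bound obtainable from nonnegative increasing convex functions of the sum \citep{pinelis1998,pelekis2015}. The loss in Theorem~\ref{thm:example} therefore cannot be repaired by a better test function of that kind. Our proof of that theorem multiplies estimates for separate increments, and so uses information that is lost on passing to the sum.

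Theorem~\ref{thm:lower} and~\eqref{eq:upper} also limit the effect of dependence. For all envelopes,
\begin{equation}\label{eq:gap}
\Pad_1(x)\le8\sqrt{\Pind_1(x)}.
\end{equation}
Where the log-concavity argument of Section~\ref{sec:intro} applies, the two worst cases differ by at most a factor $e$. In general their ratio is unbounded, as we prove in Section~\ref{sec:proof-gap}.

\begin{proposition}\label{prop:gap}
For every integer $m\ge1$, there are $m+1$ mean zero two-point envelopes and $x>0$ such that
\[
2^{-m}\le\Pind_1(x)\le2^{1-m}
\quad\text{and}\quad
\Pad_1(x)\ge m2^{-m}\log2.
\]
\end{proposition}

Hence no inequality that is valid for all martingales in setting 1 can be optimal up to a universal constant for independent sums. We do not know whether the square root in~\eqref{eq:gap} is needed. We \emph{conjecture} that Proposition~\ref{prop:gap} gives the true order of the gap, that is, $\Pad_1(x)\le C\,\Pind_1(x)\log(e/\Pind_1(x))$ for a universal constant $C$.

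\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}

\begin{center}
{\Large\bf Supplement to ``On the Precision of Bentkus Bounds:\\ Optimal Up to a Square''}
\end{center}

We write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm and $\Ber(r)$ for a Bernoulli variable with mean $r$. The quantities $B_\alpha$, $\Pind_\alpha$ and $\Pad_\alpha$ are unchanged if all envelopes and $x$ are multiplied by the same positive number. They are also unchanged if constants $m_i$ are subtracted from the $\xi_i$ and $\sum_im_i$ is subtracted from $x$. In particular, examples may be constructed first and centered afterwards.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

We begin with the lemma that converts large values into moderate jumps.

\begin{lemma}\label{lem:convert}
Let $\xi$ be an envelope, $h\in\R$, $F\in\sigma(\xi)$ and $r\in[0,1]$. Suppose that
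\[
4^\alpha r\,\PP(F)\le\E[(\xi-h-2)_+^\alpha].
\]
If $\eta\sim\Ber(r)$ is independent of $\xi$, then $X:=\min\{\xi,h\}+(2\eta-2^\alpha r)\one_F$ satisfies $X\preceq_\alpha\xi$.
\end{lemma}

\begin{proof}
Put $s=2^\alpha r$. For every $w\in\R$,
\begin{equation}\label{eq:scalar}
r(w+2)_+^\alpha+(1-r)w_+^\alpha\le(w+s)_+^\alpha+4^\alpha r.
\end{equation}
Indeed, for $w\le2$ the left side is at most $4^\alpha r+w_+^\alpha$. For $w>2$, convexity gives
\[
r\{(w+2)^\alpha-w^\alpha\}\le2r\alpha(2w)^{\alpha-1}=s\alpha w^{\alpha-1}\le(w+s)^\alpha-w^\alpha.
\]

Fix $t\in\R$. If $t\ge h+2$, then $(X-t)_+=0$. If $t<h+2$, condition on $\xi$ and apply~\eqref{eq:scalar} on $F$ with $w=\min\{\xi,h\}-t-s$. This gives
\begin{align*}
\E[(X-t)_+^\alpha]
&\le\E[(\min\{\xi,h\}-t)_+^\alpha]+4^\alpha r\,\PP(F)\\
&\le\E\left[(\min\{\xi,h\}-t)_+^\alpha+(\xi-h-2)_+^\alpha\right]
\le\E[(\xi-t)_+^\alpha].
\end{align*}
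The last step uses $(\min\{\xi,h\}-t)_+ +(\xi-h-2)_+\le(\xi-t)_+$, valid for $t<h+2$, and $y^\alpha+z^\alpha\le(y+z)^\alpha$ for $y,z\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
p=B_\alpha(x),\qquad a=2^{-\alpha}p,\qquad q=\PP(S\ge x).
\]
We may assume $p>0$. If $q\ge20^{-\alpha}p^2/2$, take $X_i=\xi_i$. Assume from now on that
\begin{equation}\label{eq:q-small}
q<5^{-\alpha}a^2/2\le a^2/10.
\end{equation}
Choose $t$ with $\PP(S>t)\le a\le\PP(S\ge t)$. Since $q<a$, we have $t<x$. Rescale so that $x=t+1$. The definition of $B_\alpha$ and the choice of $t$ give
\begin{equation}\label{eq:start}
\|(S-t)_+\|_\alpha\ge p^{1/\alpha},\qquad
\|\one\{S>t\}\|_\alpha\le p^{1/\alpha}/2.
\end{equation}

\medskip\noindent\emph{Step 1: finding the cube.}
Let $\mu$ be the law of $(\xi_1,\dots,\xi_n)$ and let $A=\{y\in\R^n:\sum_iy_i\ge t\}$. Let $C_i$ be the set of pairs $(y,y')$ for which $i$ is the first index with $|y_i-y_i'|\ge1$. The sets $C_i$ are disjoint. Exchanging $y_i$ and $y_i'$ preserves both $\mu\otimes\mu$ and $C_i$. If $(y,y')\in C_i\cap(A\times A)$, then after the exchange one of the two vectors has sum at least $t+1=x$. Summing over $i$,
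\[
(\mu\otimes\mu)\{(y,y')\in A\times A:\|y-y'\|_\infty\ge1\}\le2q.
\]
Since $\mu(A)\ge a$, Fubini's theorem yields $m\in A$ with $\mu\{y\in A:\|y-m\|_\infty\ge1\}\le2q/a$. Subtract $m_i$ from $\xi_i$, and $\sum_im_i$ from $t$ and $x$, so that $m=0$. By~\eqref{eq:q-small}, the event
\[
\mathcal E:=\left\{t\le S<x,\ \max_i|\xi_i|<1\right\}
\]
satisfies
\begin{equation}\label{eq:cube}
\PP(\mathcal E)\ge a-\frac{2q}{a}-q\ge0.7a,
\qquad
\rho:=\frac{q}{\PP(\mathcal E)}\le\frac a7\le\frac{2^{-\alpha}}7.
\end{equation}

\medskip\noindent\emph{Step 2: the truncated sum has a small overshoot.}
Let $Y_i=\min\{\xi_i,3\}$ and $V=\sum_iY_i\le S$. We claim that
\begin{equation}\label{eq:decay}
\PP(V\ge u+5)\le\rho\,\PP(V\ge u)\quad\text{for all }u\ge x.
\end{equation}
Let $Y'$ be an independent copy of the vector $Y$, with sum $V'$, and put $D_k=\sum_{i\le k}(Y_i'-Y_i)$. The event $\mathcal E$ is determined by $Y$, and $V=S$ on it. On $\mathcal E\cap\{V'\ge u+5\}$, the increments of $D$ are smaller than $4$, while $D_0=0$ and $D_n>5$. Hence $\tau=\min\{k:D_k\ge1\}$ exists and $1\le D_\tau<5$.

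Exchange the first $\tau$ coordinates of $Y$ and $Y'$. The new sums are $V+D_\tau\ge x$ and $V'-D_\tau\ge u$. The exchange changes the signs of $D_1,\dots,D_\tau$. So $\tau$ can be recovered from the new pair as the first index at which its partial sum of differences is at most $-1$. The images of the sets $\{\tau=k\}$ are therefore disjoint. For each fixed $k$, exchanging the first $k$ coordinates preserves the law of $(Y,Y')$. It follows that
\[
\PP(\mathcal E)\,\PP(V\ge u+5)\le\PP(V\ge x)\,\PP(V\ge u)\le q\,\PP(V\ge u),
\]
which is~\eqref{eq:decay}.

Iterating gives $\PP(V\ge x+5j)\le q\rho^j$ for $j\ge0$. Using $j+1\le2^j$, \eqref{eq:q-small} and~\eqref{eq:cube},
\begin{equation}\label{eq:overshoot}
\E[(V-x)_+^\alpha]\le\sum_{j\ge0}5^\alpha(j+1)^\alpha q\rho^j
\le\frac{5^\alpha q}{1-2^\alpha\rho}\le a^2\le4^{-\alpha}p.
\end{equation}

\medskip\noindent\emph{Step 3: the individual excesses are large.}
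Let $R_i=(\xi_i-3)_+$ and $R=\sum_iR_i$, so that $S=V+R$. Since $x=t+1$,
\[
(S-t)_+\le\one\{S>t\}+(V-x)_+ +R.
\]
Minkowski's inequality, \eqref{eq:start} and~\eqref{eq:overshoot} now give $\E[R^\alpha]\ge4^{-\alpha}p$.

Next consider the events
\[
\left\{\xi_i>3,\quad|\xi_j|<1\text{ for all }j\ne i,\quad\sum_{j\ne i}\xi_j\ge t-1\right\},\qquad1\le i\le n.
\]
They are disjoint and contained in $\{S\ge x\}$. The conditions on the coordinates $j\ne i$ hold on $\mathcal E$, so by independence the $i$th event has probability at least $\PP(\xi_i>3)\PP(\mathcal E)$. Therefore $\sum_i\PP(\xi_i>3)\le\rho$.

Let $N_i$ count the indices $j\ne i$ with $\xi_j>3$. When $R_i>0$, the sum $R$ has exactly $1+N_i$ nonzero terms. H\"older's inequality thus gives $R^\alpha\le\sum_i(1+N_i)^{\alpha-1}R_i^\alpha$. The variable $N_i$ is independent of $R_i$, and
\[
\E[(1+N_i)^{\alpha-1}]\le\E[2^{(\alpha-1)N_i}]\le\exp(2^{\alpha-1}\rho)\le e^{1/14}.
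\]
Consequently,
\begin{equation}\label{eq:excess}
\sum_{i=1}^n\E[(\xi_i-3)_+^\alpha]\ge e^{-1/14}4^{-\alpha}p\ge0.9\cdot4^{-\alpha}p.
\end{equation}

\medskip\noindent\emph{Step 4: constructing the summands.}
Set $\kappa=0.9\cdot16^{-\alpha}p$. By~\eqref{eq:excess}, there are $r_i\ge0$ with $\sum_ir_i=\kappa$ and $4^\alpha r_i\le\E[(\xi_i-3)_+^\alpha]$. Take $\eta_i\sim\Ber(r_i)$, independent of each other and of the envelopes, and define
\[
X_i=\min\{\xi_i,1\}+2\eta_i-2^\alpha r_i.
\]
These variables are independent, and Lemma~\ref{lem:convert} with $h=1$ and $F$ the whole space gives $X_i\preceq_\alpha\xi_i$.

Note that $2^\alpha\kappa<1$. If $\mathcal E$ occurs and some $\eta_i$ equals $1$, then $\sum_iX_i\ge t+2-2^\alpha\kappa\ge x$. Since $\kappa\le1/16$, we have $1-e^{-\kappa}\ge0.9\kappa$, and so
\[
\PP\left(\sum_{i=1}^nX_i\ge x\right)\ge\PP(\mathcal E)(1-e^{-\kappa})
\ge0.7\cdot0.9^2\cdot32^{-\alpha}p^2\ge\frac{p^2}{2\cdot32^\alpha}.\qedhere
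\]
\end{proof}

\section{Proof of Corollary~\ref{cor:classical}}\label{sec:proof-classical}

Let $\xi$ be one of the mean zero envelopes in settings 1--3, and let $X\preceq_\alpha\xi$ for the corresponding $\alpha$. By Theorem~\ref{thm:lower}, it suffices to find a function $X'\ge X$ of $X$ that satisfies the constraints of the setting.

Put $g(t)=\E[\max\{X,t\}]$. This function is continuous and nondecreasing, and $g(0)\ge0$. For $\alpha=1$ we have $g(t)\le\E[\max\{\xi,t\}]$. For $\alpha=2$ we have
\[
g(t)\le t+\|(X-t)_+\|_2\le t+\sqrt{\sigma^2+t^2},\qquad\sigma^2=\E[\xi^2].
\]
In both cases $\lim_{t\to-\infty}g(t)\le0$. Hence there is $c\in[-\infty,0]$ for which $X'=\max\{X,c\}$ has mean zero.

Suppose $\alpha=1$. For $t\ge c$ we have $(X'-t)_+=(X-t)_+$. For $t<c$ we have $\E[(X'-t)_+]=-t\le\E[(\xi-t)_+]$. Thus $X'\preceq_1\xi$, and equality of the means gives $-X'\preceq_1-\xi$. In setting 1, these two relations confine $X'$ to the interval between the two values of $\xi$. In setting 3, $\xi$ lies stochastically between $T$ and $W$, so $X'\preceq_1W$ and $-X'\preceq_1-T$.

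Suppose $\alpha=2$. Domination at $t=b$ gives $X\le b$, and hence $X'\le b$. For finite $t\in[c,0]$ we have $g(t)\ge0$, so
\[
\Var(\max\{X,t\})=\E[(X-t)_+^2]-(g(t)-t)^2\le(\sigma^2+t^2)-t^2=\sigma^2.
\]
Take $t=c$ if $c$ is finite. Otherwise let $t\to-\infty$ and use Fatou's lemma. In either case $\Var(X')\le\sigma^2$. \qed

\section{Proof of Theorem~\ref{thm:example}}\label{sec:proof-example}

For large $M$, take independent variables
\[
\xi_1=M\cdot\Ber(\pi),\qquad
\xi_2=M^2\cdot\Ber(\pi M^{-2\alpha}),\qquad
\xi_3=\Ber(M^{-2\alpha}),
\]
and let $x=M+1$. Limits are taken as $M\to\infty$. The point $x$ is an atom of $S$. Also $x-\E[S]\to\infty$, so the threshold is positive after centering. The event $\{S\ge x\}$ requires $\xi_2>0$ or $\xi_3>0$, so its probability tends to zero.

To bound $B_\alpha(x)$ from below, let $t<x$ and $u=x-t$. On $\{\xi_2>0\}$ we have $S-t\ge M^2-M-1$. On the disjoint event $\{\xi_2=0,\ \xi_1=M\}$ we have $S-t\ge u-1$. Therefore, uniformly in $t<x$,
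\begin{equation}\label{eq:B-lower}
\E[(S-t)_+^\alpha]\ge(1-o(1))\,\pi\{1+(u-1)_+^\alpha\}\ge(1-o(1))\,2^{1-\alpha}\pi u^\alpha.
\end{equation}
The second inequality follows from convexity and $u\le1+(u-1)_+$. Hence $B_\alpha(x)\ge2^{1-\alpha}\pi-o(1)$.

Now let $X_1,X_2,X_3$ be any admissible adapted variables, revealed in any order. Domination at $t=M$ gives $X_1\le M$ almost surely. By domination at $t=0$ and Markov's inequality, for $y>0$ the conditional probability of $\{X_i\ge y\}$ given the past is at most $\E[\xi_i^\alpha]/y^\alpha$. Here
\[
\E[\xi_1^\alpha]=\pi M^\alpha,\qquad\E[\xi_2^\alpha]=\pi,\qquad\E[\xi_3^\alpha]=M^{-2\alpha}.
\]
Up to a null set, the event $\{X_1+X_2+X_3\ge M+1\}$ is contained in
\[
\{X_3\ge1/M\}\ \cup\ \{X_2\ge\sqrt M\}\ \cup\ \{X_1\ge M-\sqrt M,\ X_2\ge1-1/M\}.
\]
Conditioning successively in the last event, we obtain
\[
\Pad_\alpha(x)\le M^{-\alpha}+\pi M^{-\alpha/2}
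+\frac{\pi^2}{(1-M^{-1/2})^\alpha(1-M^{-1})^\alpha}=\pi^2+o(1).
\]
Taking $M$ large proves the three inequalities. The envelope $\xi_3$ serves only to make $x$ an atom, and all the estimates hold without it. \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{sec:proof-iid}

We use the Loomis--Whitney inequality for product measures, a special case of the theorem of \citet{finner1992}. It states that if $\xi_1,\dots,\xi_n$ are independent, $n\ge2$, and each event $A_i$ is determined by $(\xi_j)_{j\ne i}$, then
\begin{equation}\label{eq:LW}
\PP(A_1\cap\dots\cap A_n)^{n-1}\le\prod_{i=1}^n\PP(A_i).
\end{equation}
We also use a consequence of Lemma~\ref{lem:convert}: for every envelope $\xi$ and every $h\in\R$, there is $X\preceq_\alpha\xi$ with
\begin{equation}\label{eq:one-variable}
\PP(X\ge h+1)\ge4^{-\alpha}\min\left\{\PP(\xi\ge h),\ \E[(\xi-h-2)_+^\alpha]\right\}.
\end{equation}
To see this, take $F=\{\xi\ge h\}$, which we may assume has positive probability, and
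\[
r=\min\left\{2^{-\alpha},\ \frac{\E[(\xi-h-2)_+^\alpha]}{4^\alpha\PP(F)}\right\}.
\]
The variable in the lemma is then at least $h+1$ on $F\cap\{\eta=1\}$.

\begin{proof}[Proof of part 1]
The symbol $\gtrsim$ hides positive constants depending only on $n$ and $\alpha$. Let $\xi$ have the common law of the envelopes, and define $p,a,q,t$ as in Section~\ref{sec:proof-lower}. If $p=0$ or $q\ge(8n)^{-\alpha}p$, take $X_i=\xi_i$. Otherwise $q<(8n)^{-\alpha}p\le a/4$, so $t<x$. Rescale so that $x=t+1$; then~\eqref{eq:start} holds. From
\[
(S-t)_+\le\one\{S>t\}+2n\one\{S\ge x\}+(S-x-2n)_+
\]
and Minkowski's inequality, we get
\begin{equation}\label{eq:far}
\E[(S-x-2n)_+^\alpha]\ge4^{-\alpha}p.
\end{equation}

Let $\nu=\PP(\,\cdot\mid S\ge t)$. Choose $u,\ell\in\R$ such that
\[
\nu(\max_i\xi_i<u)\le\tfrac13\le\nu(\max_i\xi_i\le u),\qquad
\nu(\min_i\xi_i<\ell)\le\tfrac13\le\nu(\min_i\xi_i\le\ell).
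\]
Since $\nu(S\ge x)\le1/4$, the event $\{\max_i\xi_i\ge u,\ \min_i\xi_i\ge\ell,\ S<x\}$ has positive probability. Hence $u+(n-1)\ell<x$. If $\xi_{(1)}\ge\xi_{(2)}$ are the two largest coordinates, it follows that
\[
S-x-2n\le(\xi_{(1)}-u-2)+(n-1)(\xi_{(2)}-\ell-2).
\]
Next choose $z$ with $\PP(\xi>z)\le a^{1/n}\le\PP(\xi\ge z)$. Then $\PP(S\ge nz)\ge a>q$, so $nz<x$. Thus $S\ge x$ forces $\xi_{(1)}>z$, and
\[
(S-x-2n)_+\le\sum_i(\xi_i-u-2)_+ +n\sum_{i\ne j}\one\{\xi_i>z\}(\xi_j-\ell-2)_+.
\]
By~\eqref{eq:far}, Minkowski's inequality and independence,
\[
\E[(\xi-u-2)_+^\alpha]+p^{1/n}\,\E[(\xi-\ell-2)_+^\alpha]\gtrsim p.
\]
One of the two terms is therefore $\gtrsim p$. In both cases we take $X_i=\xi_i$ for $i<n$ and choose an independent $X_n$ by~\eqref{eq:one-variable}.

\medskip\noindent\emph{Case 1: $\E[(\xi-u-2)_+^\alpha]\gtrsim p$.}
We have $n\PP(\xi\ge u)\ge\PP(\max_i\xi_i\ge u)\ge2a/3$. So we can arrange $\PP(X_n\ge u+1)\gtrsim p$. The event $\{S\ge t,\ \max_i\xi_i\le u\}$ has probability at least $a/3$ and lies in every $A_i=\{\sum_{j\ne i}\xi_j\ge t-u\}$. The $A_i$ have equal probabilities, so~\eqref{eq:LW} gives $\PP(A_n)\ge(a/3)^{1-1/n}$. Hence
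\[
\PP\Big(\sum_iX_i\ge x\Big)\ge\PP(A_n)\,\PP(X_n\ge u+1)\gtrsim p^{2-1/n}.
\]

\medskip\noindent\emph{Case 2: $\E[(\xi-\ell-2)_+^\alpha]\gtrsim p^{1-1/n}$.}
We have $\PP(\xi\ge\ell)^n\ge2a/3$, and so $\PP(\xi\ge\ell)\gtrsim p^{1/n}\ge p^{1-1/n}$. Thus we can arrange $\PP(X_n\ge\ell+1)\gtrsim p^{1-1/n}$. The event $\{S\ge t,\ \min_i\xi_i\le\ell\}$ has probability at least $a/3$ and lies in the union of the events $A_i'=\{\sum_{j\ne i}\xi_j\ge t-\ell\}$. Therefore $\PP(A_n')\ge a/(3n)$, and
\[
\PP\Big(\sum_iX_i\ge x\Big)\ge\PP(A_n')\,\PP(X_n\ge\ell+1)\gtrsim p^{2-1/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
For large $M$, let $\xi$ equal $M$ with probability $\pi$, equal $M^2$ with probability $\pi^nM^{-2\alpha}/n$, and equal $0$ otherwise. Let $x=nM+1$, and note that $x-\E[S]\to\infty$ as $M\to\infty$.

Some coordinate equals $M^2$ with probability $(1-o(1))\pi^nM^{-2\alpha}$. On a disjoint event of probability $\pi^n$, all coordinates equal $M$ and $S=x-1$. The calculation in~\eqref{eq:B-lower}, with $\pi^n$ in place of $\pi$, gives $B_\alpha(x)\ge2^{1-\alpha}\pi^n-o(1)$.

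For an admissible adapted sequence, domination at $t=M$ and at $t=0$ gives, for $y>0$,
\[
\PP(X_i\ge M+y\mid\mathcal F_{i-1})\le\frac{\pi^n}{ny^\alpha},\qquad
\PP(X_i\ge M-n\sqrt M\mid\mathcal F_{i-1})\le\frac{\pi M^\alpha+1}{(M-n\sqrt M)^\alpha}=\pi+o(1).
\]
In particular, $\PP(\max_iX_i\ge M+\sqrt M)\le M^{-\alpha/2}$. Outside that event, $\sum_iX_i\ge nM+1$ requires one increment to be at least $M+1/n$ and all the others to be at least $M-n\sqrt M$. A union bound over the index of the former, followed by successive conditioning, yields
\[
\Pad_\alpha(x)\le M^{-\alpha/2}+n\cdot n^{\alpha-1}\pi^n(\pi+o(1))^{n-1}=n^\alpha\pi^{2n-1}+o(1).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{sec:proof-gap}

Let $N=2^m$. Take $\xi_j=2^{j-1}\Ber(1/2)$ for $1\le j\le m$, $\xi_{m+1}=N\cdot\Ber(1/N)$, and $x=N$. Then $x>\E[S]=(N+1)/2$, and $D=N-\sum_{j\le m}\xi_j$ is uniform on $\{1,\dots,N\}$.

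For the adapted lower bound, set $X_j=\xi_j$ for $j\le m$. Given these variables, let $X_{m+1}=D\cdot\Ber(1/D)$. Its conditional law has mean one and is supported on $[0,N]$, so it is admissible. Therefore
\[
\Pad_1(x)\ge\frac1N\sum_{k=1}^N\frac1k\ge\frac{\log N}{N}.
\]

Now let $X_j\preceq_1\xi_j$ be independent, and put $Y=\sum_{j\le m}X_j$. Replacing the summands one at a time gives $Y\preceq_1N-D$. In particular $Y\le N-1$, and for $d>0$,
\[
\PP(Y\ge N-d)\le\frac{\E[(Y-N+2d)_+]}{d}\le\frac1{Nd}\sum_{k\ge1}(2d-k)_+\le\frac{2d}N.
\]
Conditioning on $X_{m+1}$ gives $\PP(Y+X_{m+1}\ge N)\le2\E[(X_{m+1})_+]/N\le2/N$. Finally, the choice $X_j=\xi_j$ for all $j$ shows that $\Pind_1(x)\ge1/N$. \qed

\end{document}
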